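\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\hh}{\boldsymbol{h}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hgt}{\mathsf{h}_1}

\title{Short Proofs of the Lower Bounds on the Single-Error Detection Threshold for Analog Error-Correcting Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analog error-correcting codes (Analog ECCs) protect approximate vector-matrix multiplication against outlying errors. The single-error detection threshold of such a code $\C$ is determined by its height $\hgt(\C)$, the largest ratio between the two largest absolute values of the entries of a nonzero codeword. Roth asked when every real linear $[n,k]$ code satisfies $\hgt(\C)\ge\lceil k/(n-k)\rceil$. Using hyperplane separation and an eigenvalue estimate, Jiang \emph{et al.} proved that $\hgt(\C)\ge k/(n-k)$, and that this is tight when $n-k$ divides $k$.

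In this paper, we prove their theorem, for all $1\le k<n$, by writing down the required codeword. It is the sum of the relations that Cramer's rule gives for one column of a parity-check matrix, and the bound follows from a double count. The proof uses no convexity, eigenvalues, induction or case distinction. A second short application of Cramer's rule gives the bound $\lceil k/(n-k)\rceil$, which is due to Li \emph{et al.} and is tight for all $1\le k<n$.
\end{abstract}

\section{Introduction}
\label{sec:1}

An analog device that multiplies a vector by a matrix makes errors of two kinds. Every output entry carries a small perturbation, which can be tolerated, and a few entries may be far from their true values, which must be noticed. Roth \cite{Roth} introduced analog error-correcting codes (Analog ECCs) to tell the two apart. The rows of the stored matrix are taken from a linear code $\C\subseteq\R^n$, so the exact product is a codeword $\boldsymbol{c}$, and the device returns
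\begin{equation}\label{eq:model}
\boldsymbol{y}=\boldsymbol{c}+\boldsymbol{\varepsilon}+\boldsymbol{e}.
\end{equation}
Here $\|\boldsymbol{\varepsilon}\|_\infty\le\delta$, the vector $\boldsymbol{e}$ is sparse, and the decoder has to react to entries of $\boldsymbol{e}$ that exceed $\Delta$ in absolute value. For further developments, see \cite{RZYSJ,JLHH} and the references therein.

For the detection of one error, the best ratio $\Delta/\delta$ depends on a single parameter of the code. For a nonzero $\xx\in\R^n$, let $\hgt(\xx)$ be the largest absolute value of its entries divided by the second largest, with $\hgt(\xx)=\infty$ if the latter is zero. The \emph{height} of $\C$ is
\[
\hgt(\C)=\max_{\xx\in\C\setminus\{\boldsymbol{0}\}}\hgt(\xx).
\]
Roth constructed $[n,k]$ codes of height at most $\lceil k/(n-k)\rceil$, showed that they are optimal for $k=n-1$, and posed the following problems.

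\textbf{Problem A (\cite[Problem 1]{Roth}): For which $n$ and $k$ do all real linear $[n,k]$ codes have height at least $\lceil k/(n-k)\rceil$?}

\textbf{Problem B (\cite[Problem 2]{Roth}): For even $n\ge4$, do all real linear $[n,n-2]$ codes have height at least $n/2-1$?}

Jiang, Liu, Huang, Bai, Zhang and Hou \cite{JLH} answered \textbf{Problem B} affirmatively. Their main theorem \cite[Theorem 7]{JLH} gives $\hgt(\C)\ge k/(n-k)$ for $k>n-k\ge2$, and they show that this is tight when $n-k$ divides $k$. The proof is by contradiction. It separates a point from a zonotope for each of the $n$ coordinates, assembles the separating functionals into a matrix of low rank, and bounds the trace of that matrix through its complex eigenvalues.

Li \emph{et al.} \cite{Li} then proved $\hgt(\C)\ge\lceil k/(n-k)\rceil$ without the divisibility condition, which settles \textbf{Problem A}. We know their work only through the account in \cite[Section II-A]{JLHH} and have not seen its proof. We therefore compare proofs only with \cite{JLH}, and we cannot rule out an overlap with the method of \cite{Li}.

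In this paper, we first prove the main theorem of \cite{JLH}, for all $1\le k<n$, by a single summation. We fix a suitable column of a parity-check matrix, express it by Cramer's rule in every basis formed by other columns, and add the results. The sum is a codeword of height at least $k/(n-k)$. We then show that adding the relations for a few disjoint bases of maximum volume gives the bound of \cite{Li}. Neither bound is new; the contribution lies in the proofs.

Section~\ref{sec:2} fixes the notation and recalls the background. Section~\ref{sec:3} proves the main theorem of \cite{JLH}, which includes \textbf{Problem B}. Section~\ref{sec:4} treats \textbf{Problem A} for all parameters and discusses the two proofs and the origin of their ingredients. Section~\ref{sec:5} concludes.

\section{Preliminaries}
\label{sec:2}

\subsection{Notations and Mathematical Definitions}

Throughout, $1\le k<n$, and we use the notation of Table~\ref{tab:A}.

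\begin{table}[htbp]
\centering
\caption{Notation.}
\label{tab:A}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{c|l}
\hline\hline
Notation & Description\\
\hline
$[0,n-1]$ & The index set $\{0,1,\ldots,n-1\}$.\\
$\C$ & A linear $[n,k]$ code over $\R$, that is, a $k$-dimensional subspace of $\R^n$.\\
$r$ & The redundancy $n-k$.\\
$H=(\hh_0,\ldots,\hh_{n-1})$ & An $r\times n$ matrix of rank $r$ whose kernel is $\C$.\\
$H_B$ & The submatrix formed by the columns $\hh_j$ with $j\in B$.\\
$d(B)$ & The number $|\det H_B|$, for an $r$-subset $B\subseteq[0,n-1]$.\\
Basis & An $r$-subset $B$ with $d(B)>0$.\\
$B-j+i$ & The set $(B\setminus\{j\})\cup\{i\}$.\\
\hline\hline
\end{tabular}
\end{table}

The only tool we need is Cramer's rule. With denominators cleared, it says that for every basis $B$ and every $i\notin B$,
\begin{equation}\label{eq:cramer}
d(B)\,\hh_i=\sum_{j\in B}\pm\, d(B-j+i)\,\hh_j .
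\end{equation}
The signs depend on $B$, $i$ and $j$, and will play no role.

\subsection{Analog Error-Correcting Codes}

By \cite[Theorem 1]{Roth}, a decoder that detects a single outlying error in the model of Eq.~\eqref{eq:model} exists if and only if
\[
\Delta/\delta\ \ge\ \Gamma_1(\C):=2\,(\hgt(\C)+1).
\]
We use this only to translate heights into thresholds.

Lower bounds on the height can be read off from relations among the columns of $H$. For $a,b>0$,
\begin{equation}\label{eq:read}
a\,\hh_i=\sum_{j\ne i}a_j\hh_j\ \text{ with all }|a_j|\le b
\quad\Longrightarrow\quad \hgt(\C)\ge a/b .
\end{equation}
Indeed, the vector with $x_i=a$ and $x_j=-a_j$ for $j\neq i$ is a nonzero codeword. Its largest absolute entry is at least $a$, and its second largest is at most $b$.

\section{The Proof of \textbf{Problem B} and of the Bound $k/(n-k)$}
\label{sec:3}

\subsection{Geometric Insights}

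The case $r=1$ shows what to do. The columns are then real numbers $h_j$, and we take the one of least absolute value, say $h_i$. Each $j\ne i$ gives a relation $|h_j|\,h_i=\pm|h_i|\,h_j$. When these are added, the coefficients of $h_i$ accumulate to at least $(n-1)|h_i|$, while every other coefficient has absolute value $|h_i|$.

For general $r$, lengths are replaced by the volumes $d(B)$ of the parallelepipeds spanned by $r$ columns, and the relations are those of Eq.~\eqref{eq:cramer}. We take a column that takes part in at most a fraction $r/n$ of the total volume. Every volume on the left of Eq.~\eqref{eq:cramer} avoids this column and every volume on the right involves it. After summing, the coefficient on the left is thus at least a fraction $k/n$ of the total, and each coefficient on the right is at most a fraction $r/n$.

\subsection{Proof of the Bound}

The following theorem contains \cite[Theorems 5 and 7]{JLH}.

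\begin{theorem}\label{th:main}
Let $1\le k<n$ and $r=n-k$. Every $k$-dimensional subspace $\C$ of $\R^n$ contains a nonzero vector $\xx$ with $\hgt(\xx)\ge k/r$. Moreover, some $k$-dimensional subspace has height at most $\lceil k/r\rceil$, so the bound is tight when $r$ divides $k$.
\end{theorem}

\begin{proof}
\textbf{Part 1: Choice of the column.}
With $B$ ranging over the $r$-subsets of $[0,n-1]$, put
\[
D=\sum_{B}d(B),\qquad D_i=\sum_{B\ni i}d(B).
\]
Since $H$ has rank $r$, we have $D>0$. Each $B$ has $r$ elements, so $\sum_iD_i=rD$. Fix an index $i$ with $D_i\le rD/n$.

\textbf{Part 2: Summing Cramer's rule.}
Adding Eq.~\eqref{eq:cramer} over all bases $B$ with $i\notin B$ gives
\begin{equation}\label{eq:sum}
(D-D_i)\,\hh_i=\sum_{j\ne i}a_j\hh_j,
\qquad
a_j=\sum_{\substack{B\text{ a basis}\\ j\in B,\ i\notin B}}\pm\, d(B-j+i).
\end{equation}
For fixed $j$, the sets $B-j+i$ in the last sum are distinct and all contain $i$. Hence $|a_j|\le D_i\le rD/n$. On the other hand, $D-D_i\ge kD/n>0$. By Eq.~\eqref{eq:read}, we obtain $\hgt(\C)\ge k/r$.

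\textbf{Part 3: Tightness construction.}
We use the block checksum code of \cite{Roth,JLH}. Split $[0,n-1]$ into its $r$ residue classes modulo $r$. They are nonempty, and each has at most $\lceil n/r\rceil=\lceil k/r\rceil+1$ elements. The vectors whose entries sum to zero on every class form a subspace of dimension $n-r=k$. In any such vector, an entry of largest absolute value is minus the sum of at most $\lceil k/r\rceil$ other entries. Its absolute value is therefore at most $\lceil k/r\rceil$ times the second largest one.
\end{proof}

For $r=2$ and even $n\ge4$, Theorem~\ref{th:main} gives the tight bound $n/2-1$ of \textbf{Problem B}.

\section{The Proof of \textbf{Problem A}}
\label{sec:4}

\subsection{Proof of \textbf{Problem A}}

The proof of the main theorem of \cite{JLH} is now complete. In this section, we go beyond it and round the bound up. We again add instances of Eq.~\eqref{eq:cramer}, but only for disjoint sets of columns. These are supplied by a classical lemma, whose proof we include.

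\begin{lemma}\label{lem:span}
Every $J\subseteq[0,n-1]$ has a subset $B$ with $|B|\le r$ such that each $\hh_i$ with $i\in J\setminus B$ is a linear combination of $(\hh_j)_{j\in B}$ with coefficients in $[-1,1]$.
\end{lemma}

\begin{proof}
Let $s\le r$ be the dimension of the span of $(\hh_j)_{j\in J}$. If $s=0$, take $B=\emptyset$. Otherwise, identify the span with $\R^s$, and choose an $s$-subset $B\subseteq J$ whose vectors have the largest absolute determinant. This determinant is nonzero. By Cramer's rule, the coefficient of $\hh_j$ in $\hh_i$ is, up to sign, the determinant for $B-j+i$ divided by the determinant for $B$. Its absolute value is at most $1$ by the choice of $B$.
\end{proof}

The lower bound in the next theorem is that of Li \emph{et al.} \cite{Li}.

\begin{theorem}\label{th:ceil}
Let $1\le k<n$ and $r=n-k$. The least height of a real linear $[n,k]$ code is $\lceil k/r\rceil$. Equivalently, the least value of $\Gamma_1(\C)$ is $2\lceil n/r\rceil$.
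\end{theorem}

\begin{proof}
Put $m=\lceil k/r\rceil$, so that $m\ge 1$ and $mr<k+r=n$. For $t=1,\ldots,m$ in turn, let $B_t$ be the set that Lemma~\ref{lem:span} gives for
\[
J=[0,n-1]\setminus(B_1\cup\cdots\cup B_{t-1}).
\]
These sets are disjoint and cover at most $mr<n$ indices, so some index $i$ lies in none of them. This index belongs to $J\setminus B_t$ at every step. Hence, for each $t$,
\[
\hh_i=\sum_{j\in B_t}a_j\hh_j,\qquad |a_j|\le1 .
\]
Adding the $m$ relations expresses $m\hh_i$ through other columns, each used at most once and with a coefficient in $[-1,1]$. By Eq.~\eqref{eq:read}, we obtain $\hgt(\C)\ge m$. The code in \textbf{Part 3} of the proof of Theorem~\ref{th:main} attains this value.
\end{proof}

In particular, the bound $k/r$ of Theorem~\ref{th:main} is tight if and only if $r$ divides $k$.

\subsection{Discussion}

\textbf{Discussion on the proofs.}
The argument of \cite{JLH} works with the dual code. It needs the separation theorem, the support function of a zonotope, a normalization of $n$ functionals, and a spectral lemma that bounds the trace of a matrix by its rank. It shows that a codeword of large height exists, but does not exhibit one. In the proof of Theorem~\ref{th:main}, the identity $\sum_iD_i=rD$ takes the place of the spectral lemma, and Eq.~\eqref{eq:sum} is a formula for the codeword. The other steps are not needed. Zero columns, parallel columns and singular submatrices require no separate treatment.

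\textbf{Connection to earlier techniques.}
Averaging the solutions of square subsystems with determinantal weights is an old idea. With weights $d(B)^2$, it is Jacobi's formula for the least squares solution (see \cite{BT}). Other powers of the determinant appear as weights in column subset selection \cite{Dan}. The proof of Theorem~\ref{th:main} uses the weights $d(B)$, which cancel the denominators in Cramer's rule exactly. Lemma~\ref{lem:span} is the maximum-determinant argument behind Auerbach's lemma, and the set $B$ is a barycentric spanner in the sense of Awerbuch and Kleinberg \cite{AK}. For Analog ECCs, Roth \emph{et al.} \cite{RZYSJ} use the invertible submatrices of $H$ to compute the heights of a given code.

\section{Conclusion}
\label{sec:5}

We proved that every real linear $[n,k]$ code with $1\le k<n$ has height at least $k/(n-k)$ by summing Cramer's rule over all bases that avoid one column. This gives a direct proof of the main theorem of \cite{JLH} and of the answer to \cite[Problem 2]{Roth}. Summing over disjoint bases of maximum volume instead recovers the bound $\lceil k/(n-k)\rceil$ of \cite{Li}, and with it the answer to \cite[Problem 1]{Roth}.

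\begin{thebibliography}{9}

\bibitem{Roth}
R.~M. Roth, ``Analog error-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~7, pp.~4075--4088, 2020.

\bibitem{RZYSJ}
R.~M. Roth, Z.~Zhu, C.~Yuan, P.~H. Siegel, and A.~Jiang, ``On the height profile of analog error-correcting codes,'' arXiv:2602.20366, 2026.

\bibitem{JLHH}
Z.~Jiang, W.~Liu, Z.~Huang, and H.~Hou, ``Optimal exponent of the single-error correction threshold with fixed redundancy for analog error-correcting codes,'' arXiv:2608.08171, 2026.

\bibitem{JLH}
Z.~Jiang, W.~Liu, Z.~Huang, B.~Bai, G.~Zhang, and H.~Hou, ``Tight lower bounds on the single-error detection threshold for analog error-correcting codes,'' arXiv:2605.08973, 2026.

\bibitem{Li}
Li \emph{et al.}, work on single-error detection and correction thresholds for analog codes, 2026. Cited here as reported in \cite{JLHH}, where it is reference~2.

\bibitem{BT}
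A.~Ben-Tal and M.~Teboulle, ``A geometric property of the least squares solution of linear equations,'' \emph{Linear Algebra Appl.}, vol.~139, pp.~165--170, 1990.

\bibitem{Dan}
C.~Dan, H.~Wang, H.~Zhang, Y.~Zhou, and P.~Ravikumar, ``Optimal analysis of subset-selection based $L_p$ low-rank approximation,'' in \emph{Advances in Neural Information Processing Systems}, vol.~32, 2019.

\bibitem{AK}
B.~Awerbuch and R.~Kleinberg, ``Online linear optimization and adaptive routing,'' \emph{J. Comput. Syst. Sci.}, vol.~74, no.~1, pp.~97--114, 2008.

\end{thebibliography}

\end{document}
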